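# Nash Learning against a Token-Level Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash learning from human feedback fine-tunes a language model by solving a constant-sum game with KL regularization of strength $\tau$. Its original algorithm, Nash-MD, trains the policy against a geometric mixture of itself and a reference policy, with weight $\beta$ on the reference. The theory mixes distributions over complete responses, whereas the implementation mixes next-token logits.

We ask whether the implemented algorithm still solves a constant-sum game, and we find two thresholds. Both are independent of response length and vocabulary size. Last-iterate convergence holds for $\beta\le\tau^2/8$, and it can fail once $\beta$ exceeds a constant multiple of $\tau^2$, even in continuous time. Uniqueness of the stationary point lasts longer. For preferences of range $D$ and small $\tau$, its sharp threshold is $\beta D/\tau=\log 5$. For any fixed $\beta\in(0,1)$, stationary points can discard a Condorcet winner and are PPAD-hard to find. None of these failures occurs with the sequence-level mixture. We also prove a sharp bound on the distance between the two mixtures, which shows that the $O(1/T)$ guarantee of Nash-MD survives under its decaying schedule.

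## 1. Introduction

Nash learning from human feedback (NLHF; Munos et al., 2024) aligns a language model with a pairwise preference model. Two players each propose a response, and each receives the probability that its response is preferred. This game is constant-sum, so its regularized equilibrium is unique and simple learning dynamics reach it.

The Nash-MD algorithm of Munos et al. improves a policy $\pi$ against an opponent proportional to $\pi^{1-\beta}\mu^\beta$, where $\mu$ is the reference policy. That opponent is hard to sample autoregressively. The deep-learning version, Nash-MD-PG, therefore averages the logits of $\pi$ and $\mu$ at every token, and it keeps $\beta$ fixed. Munos et al. point out that the two opponents differ and leave the difference unanalysed (their Appendix F.1).

**The question:** Does learning against the token-level mixture still solve a constant-sum game? A bound on the sampling error does not settle this. The opponent is a function of the policy being trained, so the error feeds back into training, and its derivative matters. The sequence-level mixture has a symmetric positive semidefinite derivative with respect to the log-probabilities of the policy. The token-level mixture loses symmetry as soon as $\beta>0$, which can destroy convergence. It loses positivity only past a universal threshold, which is where uniqueness ends.

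**Our contributions:** With the sequence-level mixture and any $\beta<1$, there is one stationary point, and the learning flow converges to it. For the token-level mixture and small $\tau$, we establish the following.

| Mixing weight | Behaviour | Result |
|---|---|---|
| $\beta_t=2/(t+2)$, as in Nash-MD | $O(1/T)$ last-iterate convergence | Corollary 1 |
| $\beta\le\tau^2/8$ | linear last-iterate convergence | Theorem 2 |
| $4000\tau^2\le\beta\le1/2$ | constant exploitability can recur forever | Theorem 3 |
| $\beta D/\tau$ fixed below $\log5$ | a unique stationary point | Theorem 4(i) |
| $\beta D/\tau$ fixed above $\log5$ | possibly several stationary points | Theorem 4(ii) |
| $\beta\in(0,1)$ fixed | stationary points encode general-sum games | Theorem 5 |

The positive results hold for every reference policy, vocabulary and response length. Theorem 1 also answers the question left open by Munos et al., by giving the exact worst-case distance between the two mixtures.

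## 2. Prior work

**Convergence in regularized preference games.** Munos et al. (2024) prove an $O(1/T)$ rate for Nash-MD with the sequence-level mixture. Linear rates are known for regularized self-play and for extragradient methods (Perolat et al., 2021; Sokota et al., 2023; Zhou et al., 2025). Tiapkin et al. (2025) treat parametrized self-play. Chen et al. (2026) show that iterated preference optimization with an arithmetic mixture can oscillate under aggressive updates. Our instability persists in the limit of infinitesimal steps. To our knowledge, no earlier convergence or uniqueness theorem covers the token-level opponent.

**Fixed mixing weights.** The closest work is by Calandriello et al. (2024). They show that their algorithm IPO-MD has the same stationary points as Nash-MD-PG. They also show that, at such a point, the sequence-level mixture is the Nash equilibrium for regularization $\tau/(1-\beta)$. Their experiments use the token-level mixture, to which this argument does not apply.

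**Local and global normalization.** Token-level mixing is also the basis of decoding-time realignment (Liu et al., 2024). Local normalization is well known to distort a target distribution, in language models (Lew et al., 2023) and in diffusion guidance (Bradley and Nakkiran, 2024). A related effect in discrete choice is that non-normalized nested logit need not be consistent with utility maximization (Koppelman and Wen, 1998).

**Techniques.** Deriving uniqueness from monotonicity goes back to Rosen (1965). The role of symmetric derivatives of choice maps in learning appears in Hofbauer and Sandholm (2002). Our proof of Theorem 1 adapts the classical stopping argument for increasing processes of bounded potential (Garsia, 1973). Our inductions on trees follow the Bellman function method (Nazarov and Treil, 1996).

## 3. The regularized preference model and its two mixtures

We fix a prompt. The responses $y\in\mathcal Y$ are the leaves of a finite tree with root $\varnothing$. Its nodes $h$ are prefixes, and $ha$ is the prefix $h$ extended by the token $a$. A policy $\pi$ is a distribution on $\mathcal Y$ with full support. We write $\pi(h)$ for the mass below $h$, and $\pi(a|h)=\pi(ha)/\pi(h)$. For a vector $f$, let $\operatorname{osc}f=\max f-\min f$.

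A preference model is described by the antisymmetric matrix $A(y,y')=\mathcal P(y\succ y')-1/2$, whose entries lie in $[-1/2,1/2]$. Its *range* is
$$D=\max_{y'}\operatorname{osc}A(\cdot,y')\le1.$$
The regularized preference is
$$\mathcal P_\tau(\nu\succ\pi)=\tfrac12+\langle\nu,A\pi\rangle-\tau\mathrm{KL}(\nu,\mu)+\tau\mathrm{KL}(\pi,\mu).$$
It has a unique Nash equilibrium $\pi^*_\tau$ (Munos et al., 2024, Proposition 1), which satisfies $\pi^*_\tau\propto\mu\exp(A\pi^*_\tau/\tau)$. The exploitability of $\pi$ is $\mathrm{Gap}(\pi)=\sup_\nu\mathcal P_\tau(\nu\succ\pi)-1/2$.

Throughout, $\gamma=1-\beta$. The **sequence mixture** and the **token mixture** are
$$S_\beta\pi(y)\propto\pi(y)^\gamma\mu(y)^\beta,\qquad T_\beta\pi(a|h)\propto\pi(a|h)^\gamma\mu(a|h)^\beta.$$

### 3.1 Learning against a mixture

Let the opponent $q_t$ be one of the two mixtures of $\pi_t$. For $0<\eta_t\tau\le1$, consider the update
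$$\pi_{t+1}\propto\pi_t^{1-\eta_t\tau}\mu^{\eta_t\tau}\exp(\eta_tAq_t).\tag{1}$$
Nash-MD is the case $q_t=S_{\eta_t\tau}\pi_t$. Taking $q_t=T_\beta\pi_t$ with $\beta$ fixed gives the tabular natural-gradient form of Nash-MD-PG. For fixed $\beta$, the small-step limit of (1) is the flow
$$\tfrac{d}{dt}\log\pi_t=Aq_t-\tau\log(\pi_t/\mu)+c_t,\tag{2}$$
where the scalar $c_t$ preserves normalization. A policy $\pi$ with opponent $q$ is **stationary** if
$$\pi\propto\mu\exp(Aq/\tau).\tag{3}$$

The expected Nash-MD-PG gradient is $\sum_y\nabla\pi(y)\,[Aq-\tau\log(\pi/\mu)](y)$. For tabular softmax policies, over responses or over tokens, it vanishes exactly when (3) holds. Our results on stationary points therefore apply to that algorithm as well.

The set $\Pi=\{\pi:\operatorname{osc}\log(\pi/\mu)\le1/\tau\}$ is compact and convex, contains $\mu$, and is preserved by (1) and (2). The right side of (3) always lies in $\Pi$, so stationary points exist by Brouwer's theorem.

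Our baseline combines the observation of Calandriello et al. (2024) with the standard Lyapunov argument. Both propositions of this section are proved in Appendix A.

**Proposition 1.** *With the sequence mixture and any $\beta\in[0,1)$, there is a unique stationary point. Every trajectory of (2) converges to it, and its exploitability is at most $\beta/(2\tau)$.*

### 3.2 An example with transitive preferences

The *three-response tree* has a one-token response $y_1$ and two responses $y_2,y_3$ that share a first token $b$. Fix $\beta\in(0,1)$ and set
$$A(y_1,y_2)=A(y_1,y_3)=\frac\beta8,\quad A(y_2,y_3)=\frac12,\quad\mu(y_1)=\frac12,\quad\log\frac{\mu(y_3)}{\mu(y_2)}=\frac{2-\beta}{4\tau}.$$
The response $y_1$ is a Condorcet winner: it beats both alternatives. The reference already produces it half of the time.

**Proposition 2.** *As $\tau\to0$, the stationary point for the sequence mixture satisfies $\pi(y_1)\to1$. For all small $\tau$, the token mixture has a stationary point with $\pi(y_1)\le2e^{-\beta/(16\tau)}$.*

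At the second point the policy plays $y_2$, while its token mixture plays $y_3$. The policy is thus rewarded for beating a response that it almost never produces.

## 4. Distance between the two mixtures

One might expect the error of token-level mixing to grow with the number of tokens. It is in fact controlled by a single sequence-level quantity. Write $\chi^2(q,\pi)=\sum_yq(y)^2/\pi(y)-1$. The proofs for this section are in Appendix B.

**Theorem 1.** *Let $\beta\in(0,1]$, $\kappa>0$ and $L=e^\kappa$. If $\beta\operatorname{osc}\log(\pi/\mu)\le\kappa$, then*
$$\mathrm{TV}(T_\beta\pi,S_\beta\pi)\le(L-1)L^{-L/(L-1)}\le\kappa/e.$$
*For every $\kappa$, the middle expression is the supremum over all trees and all such $\pi,\mu,\beta$. If $L<2$, then also*
$$\chi^2(T_\beta\pi,\pi)\le\frac{(L-1)^2}{L(2-L)}.$$

On $\Pi$ we may take $\kappa=\beta/\tau$. In Nash-MD this is exactly the learning rate, so the extra error has the same order as the usual discretization error.

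**Corollary 1.** *Run (1) from $\pi_0\in\Pi$ with $q_t=T_{\eta_t\tau}\pi_t$. Then*
$$\mathrm{KL}(\pi^*_\tau,\pi_{t+1})\le(1-\eta_t\tau)\mathrm{KL}(\pi^*_\tau,\pi_t)+\eta_t^2.$$
*For $\eta_t=2/(\tau(t+2))$ and $T\ge1$, this gives $\mathrm{KL}(\pi^*_\tau,\pi_T)\le4/(\tau^2(T+1))$.*

## 5. Analysis of a fixed mixing weight: convergence

From now on the opponent is $T_\beta\pi$, with $\beta\in(0,1)$ fixed. The next two theorems are proved in Appendices C and D.

**Theorem 2.** *Let $\tau\le1$ and $\beta\le\tau^2/8$. There is a unique stationary point $\pi^\circ$, and $\mathrm{Gap}(\pi^\circ)\le1.1\beta/\tau$. For $\pi_0\in\Pi$ and a constant step $\eta\le\tau/4$, the iterates (1) satisfy*
$$\mathrm{KL}(\pi^\circ,\pi_t)\le(1-\eta\tau/3)^t\,\mathrm{KL}(\pi^\circ,\pi_0).$$
*The flow (2) satisfies the same bound with the factor $e^{-\tau t/2}$.*

**Theorem 3.** *Let $2\le R\le1/(4\tau)$. There is an instance on the three-response tree, with $\operatorname{osc}\log\mu=R$, that has the following property. Whenever $(1-\beta)\min\{2,\beta R\}\ge500\tau$, every nonconstant trajectory of (2) satisfies*
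$$\limsup_{t\to\infty}\mathrm{Gap}(\pi_t)\ge1/50.$$
*For $\tau\le1/500$ and $R=1/(4\tau)$, this covers all $\beta\in[4000\tau^2,1/2]$.*

**A vanishing sampling error can have a constant effect.** Take $\beta=4000\tau^2$ and let $\tau\to0$. By Theorem 1, the two mixtures are within $O(\tau)$ of each other throughout $\Pi$. Training against the sequence mixture converges to exploitability $O(\tau)$. Training against the token mixture keeps returning to constant exploitability. The reason is that regularization damps the rotation of the game at rate $\tau$, while the token mixture can amplify it at a rate of order $\beta/\tau$.

**Instability does not require rare tokens.** For fixed $\beta$ and small $\tau$, Theorem 3 applies with $R=2$. Appendix D also gives a repelling stationary point at $\tau=0.008$ and $\beta=1/8$, the best-performing setting of Munos et al. (2024). All reference probabilities in that example exceed $0.005$.

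## 6. Analysis of a fixed mixing weight: stationary points

Uniqueness survives far beyond the convergence threshold. See Appendix E for the proof.

**Theorem 4.**

*(i) If $e^{\beta D/\tau}<5(1-2\beta)$, there is exactly one stationary point.*

*(ii) Fix $\kappa>\log5$ and $D_0\in(0,1/2]$. For all sufficiently small $\tau$, with $\beta=\kappa\tau/D_0$, some instance of range at most $D_0$ has at least two stationary points.*

**Where the constant comes from.** The proof shows that $\log\pi\mapsto T_\beta\pi$ is a monotone map below the threshold, on every tree. The extremal instances concern the decision to end a response. Monotonicity can fail once the policy emits the end-of-sequence token at more than five times the rate of its token mixture.

Far above the threshold, the constant-sum structure is lost entirely. Call $\pi$ *approximately stationary* if
$$\operatorname{osc}\big(\log(\pi/\mu)-A\,T_\beta\pi/\tau\big)\le1.$$
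The following is proved in Appendix F.

**Theorem 5.** *Let $G\in[0,1]^{n\times n}$ be any matrix, and let $\tau\le\beta/16$. There is an explicit instance with $2n$ two-token responses such that, for every approximately stationary $\pi$, the first-token distribution $x$ of $T_\beta\pi$ satisfies*
$$\max_i(Gx)_i-\langle x,Gx\rangle\le\frac{16\tau(3+\log n)}{\beta(1-\beta)}.$$
*Hence, for every fixed rational $\beta\in(0,1)$, finding an approximately stationary policy is PPAD-hard. Here policies are specified by rational logits, and $1/\tau$ is polynomial in $n$.*

With the sequence mixture, the same problem reduces to computing $\pi^*_{\tau/\gamma}$, which is a convex-concave problem.

## 7. Conclusion and future work

Token-level mixing is harmless under the schedule for which Nash-MD was originally analysed. With a fixed weight, worst-case convergence ends at $\beta=\Theta(\tau^2)$, and uniqueness ends at $\beta D/\tau=\log5+o(1)$. If a fixed weight is wanted, the arithmetic mixture $\gamma\pi+\beta\mu$ is a safe alternative. It can be sampled exactly, and the Lyapunov argument of Proposition 1 applies directly to $\pi$.

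These are worst-case results for tabular policies and exact expectations. They do not show that any reported training run failed. The constant in the $\tau^2$ threshold remains open, as does the exact uniqueness threshold when $\beta$ is not small. Proposition 2 and Theorems 4(ii) and 5 use token probabilities that are exponentially small in $1/\tau$. It would be useful to know how both thresholds move when these probabilities are bounded below.

## Appendix A. Proofs of Propositions 1 and 2

We use repeatedly that $|\langle u,Av\rangle|\le\frac12\|u\|_1\|v\|_1$. If $\pi$ satisfies (3), it maximizes $\langle\nu,Aq\rangle-\tau\mathrm{KL}(\nu,\mu)$ over $\nu$. Therefore
$$\mathrm{Gap}(\pi)\le\sup_\nu\langle\nu-\pi,A(\pi-q)\rangle\le\|\pi-q\|_1.\tag{4}$$

**Proof of Proposition 1.** The change of variables $s=S_\beta\pi$ is invertible. It turns (2) into $\frac d{dt}\log s=\gamma As-\tau\log(s/\mu)+\text{const}$, whose only rest point is $s^*=\pi^*_{\tau/\gamma}$. By antisymmetry,
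$$\tfrac d{dt}\mathrm{KL}(s^*,s)=\langle s-s^*,\gamma A(s-s^*)-\tau\log(s/s^*)\rangle\le-\tau\mathrm{KL}(s^*,s).$$
At the stationary point, $\operatorname{osc}\log(\pi/s)\le\beta/\tau$. Hoeffding's lemma gives $\mathrm{KL}(\pi,s)\le\beta^2/(8\tau^2)$. Pinsker's inequality and (4) finish the proof. ∎

**Proof of Proposition 2.** The equilibrium condition for $s^*=\pi^*_{\tau/\gamma}$, tested against $y_1$, gives $\frac\beta8(1-s^*(y_1))\le\frac\tau\gamma\log2$. Thus $As^*\to(0,-\beta/8,-\beta/8)$, and $\pi\propto\mu\exp(As^*/\tau)$ concentrates on $y_1$.

For the token mixture, let $\mathcal C$ be the compact convex set of distributions with $q(y_3)\ge1-\beta/32$. For $q\in\mathcal C$, the vector $Aq$ is entrywise within $\beta/32$ of $(\beta/8,1/2,0)$. Put $\pi\propto\mu\exp(Aq/\tau)$ and $q'=T_\beta\pi$. Then
$$\log\frac{\pi(y_2)}{\pi(y_1)}\ge\frac\beta{16\tau}-\log2,\qquad\log\frac{q'(y_2)}{q'(y_3)}\le-\frac{3\beta}{16\tau},\qquad\frac{q'(y_1)}{q'(b)}=\Big(\frac{\pi(y_1)}{\pi(b)}\Big)^\gamma.$$
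For small $\tau$, the continuous map $q\mapsto q'$ therefore sends $\mathcal C$ into itself. A Brouwer fixed point gives the required stationary policy. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

Write $q=T_\beta\pi$, $s=S_\beta\pi$ and $M(h)=\pi(h)/\mu(h)$. Each $M(h)$ is an average of values of $M$ at leaves, so
$$x(h):=\big(\max_yM(y)/M(h)\big)^\beta\in[1,L].$$
Let $\bar x(h)=\sum_a\pi(a|h)x(ha)$. Since $\sum_a\pi(a|h)/M(ha)=1/M(h)$, Jensen's inequality gives $\bar x(h)\le x(h)$. By definition,
$$q(a|h)=\pi(a|h)\,x(ha)/\bar x(h),\qquad s(y)\propto\pi(y)x(y).$$

**Total variation.** Let $Y(h)$ be the product of $x(h')/\bar x(h')$ over the strict prefixes $h'$ of $h$. Then $Y(\varnothing)=1$, the function $Y$ is nondecreasing along paths, and siblings have the same value of $Y$. Telescoping gives $q(h)/\pi(h)=x(h)Y(h)/x(\varnothing)$.

Regard $x$ and $Y$ as functions of the random leaf, and let $\bar Y=\mathbb E_sY$. Then $q/s=Y/\bar Y$. Since $\mathbb E_\pi[q/\pi\mid h]=q(h)/\pi(h)$,
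$$\mathbb E_s[Y\mid h]=\frac{\mathbb E_\pi[xY\mid h]}{\mathbb E_\pi[x\mid h]}=\frac{x(h)Y(h)}{\mathbb E_\pi[x\mid h]}\le L\,Y(h).$$
In particular, $1\le\bar Y\le L$.

For $c\ge1$, the event $\{Y>c\}$ is the disjoint union of the subtrees rooted at the nodes $h$ with $Y(h)\le c<Y(ha)$. Hence $\mathbb E_s[Y;Y>c]\le Lc\,s(Y>c)$. The piecewise linear function $F(c)=\mathbb E_s(Y-c)_+$ thus satisfies $F(c)\le-(L-1)cF'(c)$ almost everywhere. Integrating gives $F(c)\le(\bar Y-1)c^{-1/(L-1)}$, so
$$\mathrm{TV}(q,s)=F(\bar Y)/\bar Y\le(\bar Y-1)\bar Y^{-L/(L-1)}.$$
The right side increases with $\bar Y$ on $[1,L]$, which proves the first inequality. The second follows from
$$(L-1)L^{-L/(L-1)}=\sup_{t>0}\,(e^{-t}-e^{-Lt})=\sup_{t>0}\int_0^\kappa te^u\exp(-te^u)\,du\le\kappa/e.$$

**The $\chi^2$ bound.** Let $\psi(x)=(2x-L)/((2-L)x^2)$. This function increases on $[1,L]$, and $\psi(1)=1$. We claim that $c(h):=\sum_yq(y|h)^2/\pi(y|h)\le\psi(x(h))$, where the sum runs over the leaves below $h$. At a leaf, $c=1$. At any other node, induction gives
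$$c(h)=\sum_a\pi(a|h)\frac{x(ha)^2}{\bar x(h)^2}c(ha)\le\psi(\bar x(h))\le\psi(x(h)).$$
Thus $\chi^2(q,\pi)\le\psi(L)-1$, which is the stated bound.

**Sharpness.** We first show that any two policies arise as a policy and its token mixture.

**Lemma 1.** *Given policies $\pi$ and $q$, put $\mu_\beta(a|h)\propto\pi(a|h)\big(q(a|h)/\pi(a|h)\big)^{1/\beta}$. With this reference, $T_\beta\pi=q$. Moreover,*
$$\lim_{\beta\to0}\beta\log\frac{\pi(a|h)}{\mu_\beta(a|h)}=\log\frac{\pi(a|h)}{q(a|h)}-\min_{a'}\log\frac{\pi(a'|h)}{q(a'|h)}.$$

*Proof.* The first claim follows by substitution. For the second, the $\beta$-th power of the normalizer of $\mu_\beta(\cdot|h)$ tends to $\max_{a'}q(a'|h)/\pi(a'|h)$. ∎

A *comb* is a tree of up to $N$ successive choices between stopping and continuing. Let $q$ stop with probability $\epsilon$ at each step, and let $\pi$ stop with probability $\Lambda\epsilon$, where $1<\Lambda<L$. By Lemma 1, as $\beta\to0$,
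$$\beta\log\frac{\pi(y)}{\mu_\beta(y)}\longrightarrow\begin{cases}\log\frac{\Lambda(1-\epsilon)}{1-\Lambda\epsilon}&\text{if $y$ stops},\\0&\text{if $y$ continues $N$ times}.\end{cases}\tag{5}$$
For small $\epsilon$, this limit has oscillation below $\kappa$. Since $S_\beta\pi\propto\pi(\pi/\mu_\beta)^{-\beta}$, we also get $\mathrm{TV}(S_\beta\pi,\pi)\to0$ when $\beta\to0$ and then $N\to\infty$. On the other hand,
$$\mathrm{TV}(q,\pi)\ge\max_{k\le N}\big[(1-\epsilon)^k-(1-\Lambda\epsilon)^k\big].$$
As $N\to\infty$ and then $\epsilon\to0$, the right side tends to $\sup_t(e^{-t}-e^{-\Lambda t})$. Letting $\Lambda\uparrow L$ completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Put $\eta=\eta_t$, $\beta=\eta\tau$, $s=S_\beta\pi_t$ and $\pi^*=\pi^*_\tau$. Since $\pi_{t+1}\propto s\exp(\eta Aq_t)$, Hoeffding's lemma gives
$$\mathrm{KL}(\pi^*,\pi_{t+1})\le\mathrm{KL}(\pi^*,s)+\eta\langle s-\pi^*,Aq_t\rangle+\eta^2/8.$$
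Lemma 1 of Munos et al. (2024) states that
$$\mathrm{KL}(\pi^*,s)\le(1-\beta)\mathrm{KL}(\pi^*,\pi_t)+\beta\mathrm{KL}(\pi^*,\mu)-\beta\mathrm{KL}(s,\mu).$$
The equilibrium property gives $\langle s-\pi^*,As\rangle+\tau\mathrm{KL}(\pi^*,\mu)-\tau\mathrm{KL}(s,\mu)\le0$. Theorem 1 with $\kappa=\eta$ gives $\langle s-\pi^*,A(q_t-s)\rangle\le2\eta/e$. The recursion follows because $1/8+2/e<1$. The rate follows by induction, using $\eta_0\tau=1$ and $\frac t{t+1}+\frac1{t+2}\le1$. ∎

## Appendix C. Proof of Theorem 2

We start with the derivative of the token mixture. Perturb $\pi$ to the policy proportional to $\pi e^{\epsilon g}$, and let a dot denote the derivative at $\epsilon=0$. Put $q=T_\beta\pi$ and $p(h)=\mathbb E_\pi[g\mid h]$. The derivative of $\log\pi(a|h)$ is $p(ha)-p(h)$, so
$$\frac{\dot q(y)}{q(y)}=\gamma\sum_{(h,a)\text{ on the path to }y}\Big(p(ha)-\sum_{a'}q(a'|h)p(ha')\Big).\tag{6}$$

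**Lemma 2.** $\|\dot q-\gamma\dot\pi\|_1\le2\sqrt{\chi^2(q,\pi)\operatorname{Var}_\pi(g)}$.

*Proof.* Let $\zeta(h)=\sum_a(q(a|h)-\pi(a|h))(p(ha)-p(h))$. Telescoping in (6) yields
$$\dot q(y)-\gamma\dot\pi(y)=\gamma\,(q(y)-\pi(y))(g(y)-p(\varnothing))-\gamma\,q(y)\sum_{h\text{ a strict prefix of }y}\zeta(h).$$
By Cauchy–Schwarz, the first term has $\ell_1$ norm at most $\sqrt{\chi^2(q,\pi)\operatorname{Var}_\pi(g)}$.

For the second term, let $\chi_h^2=\chi^2(q(\cdot|h),\pi(\cdot|h))$ and $V_h=\operatorname{Var}_{a\sim\pi(\cdot|h)}p(ha)$. Then $|\zeta(h)|\le\chi_h\sqrt{V_h}$, so
$$\sum_hq(h)|\zeta(h)|\le\Big(\sum_h\frac{q(h)^2}{\pi(h)}\chi_h^2\Big)^{1/2}\Big(\sum_h\pi(h)V_h\Big)^{1/2}.$$
The summands in the first factor equal $\sum_aq(ha)^2/\pi(ha)-q(h)^2/\pi(h)$, and they telescope to $\chi^2(q,\pi)$. The sum in the second factor is $\operatorname{Var}_\pi(g)$. ∎

Since $\beta/\tau\le1/8$, Theorem 1 gives $\sqrt{\chi^2(T_\beta\pi,\pi)}\le1.1\beta/\tau\le\tau/7$ on $\Pi$. Together with (4), this proves the exploitability bound.

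Let $\pi^\circ$ be any stationary point. For $\pi\in\Pi$, put $\Phi=\mathrm{KL}(\pi^\circ,\pi)$, $\Delta\pi=\pi-\pi^\circ$ and $\Delta q=T_\beta\pi-T_\beta\pi^\circ$. Join $\sqrt{\pi^\circ}$ to $\sqrt\pi$ by the shorter arc of a great circle on the unit sphere, and let $\alpha$ be its length. By Jensen's inequality, $\Phi\ge-2\log\cos\alpha\ge\alpha^2$.

Points of the arc are nonnegative combinations of its endpoints, so their squares are policies in $\Pi$. At unit speed, the derivative of the log-policy has variance $4$. Integrating Lemma 2 along the arc gives
$$\|\Delta q-\gamma\Delta\pi\|_1\le\tfrac47\tau\sqrt\Phi.$$
Pinsker's inequality gives $\|\Delta\pi\|_1\le\sqrt{2\Phi}$. Since $\langle\Delta\pi,A\Delta\pi\rangle=0$, the vector $v=A\Delta q$ satisfies
$$\langle\Delta\pi,v\rangle\le\tfrac12\tau\Phi,\qquad\operatorname{osc}v\le\|\Delta q\|_1\le2\sqrt\Phi.\tag{7}$$
Along the flow, $\frac d{dt}\Phi=\langle\Delta\pi,v-\tau\log(\pi/\pi^\circ)\rangle\le-\tau\Phi/2$. This proves convergence of the flow, and hence uniqueness.

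For the iterates, let $\Psi(g)=\log\mathbb E_{\pi^\circ}e^g-\mathbb E_{\pi^\circ}g$. This function is convex and vanishes at $0$. With $g_t=\log(\pi_t/\pi^\circ)$ and $\eta'=\eta/(1-\eta\tau)$, we have $\Phi_t=\Psi(g_t)$ and
$$\Phi_{t+1}=\Psi\big((1-\eta\tau)g_t+\eta v\big)\le(1-\eta\tau)\Psi(g_t+\eta'v).$$
Hoeffding's lemma gives $\Psi(g_t+\eta'v)\le\Phi_t+\eta'\langle\Delta\pi,v\rangle+(\eta'\operatorname{osc}v)^2/8$. By (7) and $\eta'\le\tau/3$,
$$\Phi_{t+1}\le\big(1-\eta\tau+\tfrac12\eta\tau+\tfrac12\eta\eta'\big)\Phi_t\le(1-\eta\tau/3)\Phi_t.\qquad∎$$

## Appendix D. Proof of Theorem 3

**The instance.** Let $\sigma$ be the logistic function. Let $K$ be the antisymmetric matrix with $K_{12}=K_{23}=K_{31}=1$. Set
$$\mu=\big(\tfrac13,\tfrac23\sigma(-R),\tfrac23\sigma(R)\big),\qquad A_{ij}=\tfrac14K_{ij}-\tau\log\mu_i+\tau\log\mu_j.$$
Then $\operatorname{osc}\log\mu=R$ and $|A_{ij}|\le1/2$. With $H$ denoting entropy,
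$$\mathcal P_\tau(\nu\succ\pi)-\tfrac12=\tfrac14\langle\nu,K\pi\rangle+\tau H(\nu)-\tau H(\pi).$$
Write $\pi\propto e^\theta$, with $\theta$ in the plane $\sum_i\theta_i=0$. The flow becomes $\frac d{dt}\theta=\frac14Kq-\tau\theta$. Let $U$ be the compact convex subset of this plane on which $\operatorname{osc}\theta\le1$.

Outside $U$, we have $\operatorname{osc}\pi\ge(1-1/e)/3$. The entries of $K\pi$ are the cyclic differences of $\pi$, and they sum to zero. The largest is therefore at least $\frac12\operatorname{osc}\pi$. The hypothesis forces $\tau\le1/250$, so outside $U$,
$$\mathrm{Gap}(\pi)\ge(1-1/e)/24-\tau\log3>1/50.$$
It remains to show that no nonconstant trajectory stays in $U$ for all large times.

**The Jacobian.** Put $u=\log(e^{\theta_2}+e^{\theta_3})-\theta_1$ and $s=\theta_2-\theta_3$. Then $q=(1-\alpha,\alpha z,\alpha(1-z))$, where
$$\alpha=\sigma(\gamma u+\beta\log2),\qquad z=\sigma(\gamma s-\beta R).$$
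The matrix $J=\partial q/\partial\theta$ has zero row and column sums. Also $J_{21}=-\gamma\alpha(1-\alpha)z$ and $J_{12}=-\gamma\alpha(1-\alpha)\sigma(s)$. Hence
$$\operatorname{tr}(KJ)=3(J_{21}-J_{12})=3\gamma\alpha(1-\alpha)(\sigma(s)-z).\tag{8}$$
By the chain rule, the principal minor of $J$ on $\{2,3\}$ is $\gamma^2\alpha^2(1-\alpha)z(1-z)$. The zero sums make all three principal minors equal. On the plane, $K$ has determinant $3$, so $KJ$ has determinant $9\gamma^2\alpha^2(1-\alpha)z(1-z)$. Its discriminant is
$$9\gamma^2\alpha^2(1-\alpha)\big[(1-\alpha)(\sigma(s)-z)^2-4z(1-z)\big],\tag{9}$$
which is negative whenever $z\in[1/5,4/5]$.

**Expansion on $U$.** On $U$ we have $|u-\log2|\le1$, so $\alpha(1-\alpha)\ge1/8$. We also have $|s|\le1$, so $s-(\gamma s-\beta R)\ge\beta R/2$. Since $\sigma'\ge1/10$ on $[-2,1]$, it follows that $\sigma(s)-z\ge\min\{2,\beta R\}/20$. The divergence of the flow on $U$ is therefore
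$$\tfrac14\operatorname{tr}(KJ)-2\tau\ge\tfrac3{640}\gamma\min\{2,\beta R\}-2\tau>0.$$

At a rest point in $U$, we have $Kq=4\tau\theta$. All differences $|q_i-q_j|$ are then at most $4\tau$, so $z\in[1/5,4/5]$. By (9), the linearization has complex conjugate eigenvalues, and their real part is positive. Every rest point in $U$ is thus a source.

Suppose that a nonconstant trajectory eventually stays in $U$. Its $\omega$-limit set cannot contain a source, so it contains no rest point. By the Poincaré–Bendixson theorem, it is a periodic orbit. But Bendixson's criterion excludes periodic orbits from a convex planar region of positive divergence (see Perko, 2001, Chapter 3, for both theorems). ∎

**An example with $\tau=0.008$ and $\beta=1/8$.** Take $R=7\log2$, so that $\mu=(129,2,256)/387$. The policy $\pi=(3,4,2)/9$ has a uniform token mixture. Put $f=\log(\pi/\mu)$ and $A_{ij}=\frac14K_{ij}+\tau(f_i-f_j)$. Then $|A_{ij}|<0.3$, and $\pi$ is stationary. The linearization is again $\frac14KJ-\tau I$. By (8) and (9), both eigenvalues have real part $7/576-0.008>0$.

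## Appendix E. Proof of Theorem 4

We keep the notation of (6), and set $m(h)=\mathbb E_q[g\mid h]$ and $d(h)=p(h)-m(h)$. Define $Q=0$ at the leaves, and elsewhere
$$Q(h)=\operatorname{Cov}_{a\sim q(\cdot|h)}\big(m(ha),p(ha)\big)+\mathbb E_{a\sim q(\cdot|h)}Q(ha).$$
By (6), $\langle g,\dot q\rangle=\gamma Q(\varnothing)$. Both parts of the theorem depend on the sign of this quadratic form in $g$.

### E.1 Uniqueness

**Lemma 3.** *Let $0<\beta\le1/2$ and $\ell>0$. Put $\delta=\ell-1$ and $B(\ell)=\gamma\ell+\beta\ell^{-\gamma/\beta}-1$. Then*
$$\gamma\delta^2\le(\delta+2\beta)B(\ell)\quad\text{for }\ell\ge1,\qquad\gamma\delta^2\le2\beta\ell B(\ell)\quad\text{for }\ell\le1.$$

*Proof.* Both $(\delta+2\beta)B-\gamma\delta^2$ and $2\beta B-\gamma\delta^2/\ell$ vanish at $\ell=1$, together with their first derivatives. Their second derivatives are $\gamma(1/\beta-2)\,\delta\,\ell^{-1-1/\beta}$ and $2\gamma(\ell^{-1-1/\beta}-\ell^{-3})$. These are nonnegative on the respective ranges. ∎

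**Lemma 4.** *If $\exp(\beta\operatorname{osc}\log(\pi/\mu))<5(1-2\beta)$, then $Q(\varnothing)>0$ for every nonconstant $g$.*

*Proof.* The hypothesis implies $\beta<2/5$. With $M(h)=\pi(h)/\mu(h)$, define
$$w(h)=\frac{(M(h)/\min_yM(y))^\beta}{1-2\beta}\in\Big[\frac1{1-2\beta},\,5\Big),\qquad u=5-w,\qquad v=w-1.$$
Thus $u,v>0$ and $u+v=4$. We prove by induction from the leaves that
$$Q(h)\ge d(h)^2/u(h).\tag{10}$$
At a leaf, both sides vanish.

Fix an internal node $h$. The symbols $w,u,v,d$ refer to $h$, a subscript $a$ refers to $ha$, and $\mathbb E$ averages over $a\sim q(\cdot|h)$. Put $\ell=w_a/w$, $\delta=\ell-1$ and $\xi=m(ha)-m(h)$, so that $\mathbb E\xi=0$.

We have $q(a|h)=\mu(a|h)\ell^{\gamma/\beta}/Z$ for a normalizer $Z$, and $\pi(a|h)=\mu(a|h)\ell^{1/\beta}$. Hence $\mathbb E\ell=\mathbb E\ell^{-\gamma/\beta}=1/Z$, and
$$\pi(a|h)=q(a|h)\,\ell/\mathbb E\ell,\qquad\mathbb EB(\ell)=\mathbb E\delta.\tag{11}$$

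The induction hypothesis gives
$$Q(h)\ge\mathbb E\Big[\xi^2+\xi d_a+\frac{d_a^2}{u_a}\Big]=\mathbb E\Big[\Big(\xi+\frac{d_a}2\Big)^2+\frac{v_ad_a^2}{4u_a}\Big]=:W.$$
Let $\lambda=v/2-1$. By (11) and $\mathbb E\xi=0$,
$$(\mathbb E\ell)\,d=\mathbb E[\ell(\xi+d_a)]=\mathbb E\Big[(\ell-\lambda)\Big(\xi+\frac{d_a}2\Big)+(\ell+\lambda)\frac{d_a}2\Big].$$
Cauchy–Schwarz yields $(\mathbb E\ell)^2d^2\le W\,\mathbb E\Gamma$, where
$$\Gamma=(\ell-\lambda)^2+(\ell+\lambda)^2\frac{u_a}{v_a}=\frac{4(\ell+\lambda)^2}{v_a}-4\ell\lambda.$$
Substituting $v_a=v+w\delta$ and $2(\ell+\lambda)=v_a-(w-2)\delta$ gives
$$\Gamma=u(1+2\delta)-w\delta+\frac{(w-2)^2\delta^2}{v_a}.\tag{12}$$

We now bound the last term. Since $4\beta-1\le1-2/w\le3/5$ and $\beta<2/5$, we have $(w-2)^2\le\gamma w^2$. Moreover,
$$w(\delta+2\beta)=w_a-(1-2\beta)w\le v_a,\qquad2\beta\ell w=2\beta w_a\le v_a.$$
Lemma 3 therefore gives $(w-2)^2\delta^2/v_a\le wB(\ell)$ for both signs of $\delta$. By (11) and (12),
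$$\mathbb E\Gamma\le u(1+2\mathbb E\delta)\le u(\mathbb E\ell)^2.$$
Hence $W\ge d^2/u$, which proves (10).

Finally, suppose that $Q(h)=0$. Then $W=0$, so $d_a=\xi=0$ for every child. It follows that $Q(ha)=0$ for every child. Thus $Q(\varnothing)=0$ forces $m$, and hence $g$, to be constant. ∎

To prove part (i), suppose that $\pi\ne\pi'$ are both stationary, with opponents $q$ and $q'$. Let $f=\log(\pi/\mu)$ and $f'=\log(\pi'/\mu)$. By (3), every point of the segment from $f$ to $f'$ has oscillation at most $D/\tau$. Integrating Lemma 4 along this segment gives $\langle f'-f,q'-q\rangle>0$. But (3) also gives
$$\tau\langle f'-f,q'-q\rangle=\langle A(q'-q),q'-q\rangle=0,$$
a contradiction. ∎

### E.2 Non-uniqueness

**An indefinite form.** Fix $\Lambda\in(5,e^\kappa)$ and take the comb of Appendix B. Let $g_0$ equal $(1-\epsilon)^k$ on the response that stops after $k$ continuations, and $0$ on the response that never stops. Let $h_k$ be the prefix made of $k$ continuations. As $N\to\infty$, summing geometric series gives
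$$m(h_k)\to\frac{(1-\epsilon)^k}{2-\epsilon},\qquad p(h_k)\to\frac{\Lambda(1-\epsilon)^k}{\Lambda+1-\Lambda\epsilon}.$$
The covariance at $h_k$ tends to $\epsilon(1-\epsilon)^{2k+1}/((2-\epsilon)(\Lambda+1-\Lambda\epsilon))$. It enters $Q(\varnothing)$ with weight $q(h_k)=(1-\epsilon)^k$.

Let $m_0,d_0,Q_0$ be the values of $m,d,Q$ at the root. Letting $N\to\infty$, by dominated convergence, and then $\epsilon\to0$, we obtain
$$Q_0\to\frac1{6(\Lambda+1)},\qquad d_0\to\frac{\Lambda-1}{2(\Lambda+1)},\qquad\frac{d_0^2}4-Q_0\to\frac{(3\Lambda+1)(\Lambda-5)}{48(\Lambda+1)^2}>0.$$
Fix $\epsilon$ and $N$ such that $Q_0<d_0^2/4$ and $\kappa':=\log\frac{\Lambda(1-\epsilon)}{1-\Lambda\epsilon}<\kappa$.

Join two copies of this comb below a new root, at which both $\pi$ and $q$ choose a sign uniformly. The function $\pm(g_0-m_0-d_0/2)$ has $Q(\varnothing)=Q_0-d_0^2/4<0$. The function $\pm1$ has $Q(\varnothing)=1$. Both functions have mean zero under $q$.

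**Two stationary points.** Use the reference $\mu_\beta$ of Lemma 1, and put $f=\log(\pi/\mu_\beta)$. By (5), $\beta\operatorname{osc}f\to\kappa'$ as $\beta\to0$. The token mixture of $\pi_\theta\propto\pi e^\theta$ is
$$q_\theta(a|h)\propto q(a|h)\,\mathbb E_\pi[e^\theta\mid ha]^{1-\beta}.$$
This expression is smooth in $(\theta,\beta)$ for $\beta\in[0,1/2]$. It equals $q$ only when $\theta$ is constant.

Consider the connected sphere $\{\theta:\langle\theta,q\rangle=0,\ \|\theta\|_2=r\}$. On it, $\langle\theta,q_\theta\rangle=\gamma Q(\varnothing)+O(r^3)$ uniformly in $\beta\in[0,1/2]$, where $Q$ is evaluated at $g=\theta$. Fix $r$ small enough that this function takes both signs for every such $\beta$. For each $\beta$, choose $\theta$ on the sphere with $\langle\theta,q_\theta\rangle=0$.

By compactness, $\Delta=q_\theta-q$ is bounded away from zero, uniformly in $\beta$. Put
$$\phi=\frac{\Delta-\langle\Delta,q\rangle\mathbf 1}{\|\Delta\|_2^2},\qquad C=\theta\phi^\top-\phi\theta^\top.$$
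Then $\langle\phi,q\rangle=0$ and $\langle\phi,q_\theta\rangle=1$. So $C$ is antisymmetric and uniformly bounded, with $Cq=0$ and $Cq_\theta=\theta$. Define
$$A(y,y')=\tau\big(f(y)-f(y')+C(y,y')\big).$$
Up to additive constants, $Aq=\tau f$ and $Aq_\theta=\tau(f+\theta)$. Hence $\pi$ and $\pi_\theta$ are distinct stationary points.

Since $\tau=\beta D_0/\kappa$, the range of $A$ tends to $D_0\kappa'/\kappa<D_0$. For small $\tau$ it is therefore at most $D_0\le1/2$. The diagonal of $A$ vanishes, so $|A|\le1/2$ and $A$ is a valid preference model. ∎

## Appendix F. Proof of Theorem 5

**The instance.** The responses are the pairs $(i,\pm)$ with $1\le i\le n$. Put $\epsilon=\beta/16$ and $\lambda=\epsilon/\tau\ge1$. Let $A$ vanish between responses of equal sign, and set
$$A\big((i,+),(j,-)\big)=\tfrac14+\epsilon G_{ij},\qquad\mu(i)=\frac1n,\qquad\log\frac{\mu(-|i)}{\mu(+|i)}=R:=\frac1{4\tau}-2\lambda.$$

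Let $\pi$ be approximately stationary, with $q=T_\beta\pi$ and $f=\log(\pi/\mu)$. The difference $(Aq)(i,+)-(Aq)(i,-)$ is an average of numbers in $[\frac14,\frac14+\epsilon]$. Thus $\Delta_i=f(i,+)-f(i,-)$ lies in $[\frac1{4\tau}-1,\frac1{4\tau}+\lambda+1]$. Using $\frac\gamma{4\tau}=\frac1{4\tau}-4\lambda$, we get
$$\log\frac{\pi(+|i)}{\pi(-|i)}=\Delta_i-R\ge2\lambda-1,\qquad\log\frac{q(+|i)}{q(-|i)}=\gamma\Delta_i-R\le1-\lambda.$$
In particular, $\pi(+|i)\ge1/2$ and $q(+|i)\le e^{1-\lambda}$.

Up to a constant independent of $i$, the quantity $\log\pi(i)-\lambda(Gx)_i$ is the sum of three terms:

- the stationarity residual $(f-Aq/\tau)(i,+)$, whose oscillation is at most $1$;
- the term $-\log\pi(+|i)$, which lies in $[0,\log2]$;
- the term $-\lambda\sum_jG_{ij}\,q(j,+)$, which lies in $[-1,0]$ because $\lambda e^{1-\lambda}\le1$.

Since $x_i\propto\pi(i)^\gamma$, it follows that $\operatorname{osc}(\log x-\gamma\lambda Gx)\le3$. For every $i$,
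$$\gamma\lambda\big((Gx)_i-\langle x,Gx\rangle\big)\le\log x_i+H(x)+3\le\log n+3,$$
which is the stated bound.

**Hardness.** Chen, Deng and Teng (2009) prove that finding a $1/k$-approximate Nash equilibrium of a $k\times k$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard. Rescale the payoff matrices $B_1,B_2$ to $[1/2,1]$, and use the standard symmetrization
$$G=\begin{pmatrix}0&B_1\\B_2^\top&0\end{pmatrix}.$$
Write $x=(\alpha x_1,(1-\alpha)x_2)$ with $x_1,x_2$ probability vectors. Suppose that $\rho:=\max_i(Gx)_i-\langle x,Gx\rangle\le1/5$.

We have $\rho\ge\frac12\max\{\alpha,1-\alpha\}-2\alpha(1-\alpha)$, which forces $\alpha\in[1/8,7/8]$. Also, $\rho$ is at least $\alpha(1-\alpha)$ times either player's regret at $(x_1,x_2)$. That pair is therefore a $20\rho$-approximate equilibrium of the original game.

A choice of $1/\tau=O_\beta(k\log k)$ ensures $20\rho\le1/(2k)$. This leaves room for rounding $x$, which can be computed from the logits of $\pi$ to the required precision in polynomial time. ∎
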